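# Firing Rate Models without Spurious Memories: Excitatory-Inhibitory Balance and a Sharp Capacity Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

An associative memory is reliable only if the states it recalls are states it was taught. Rigorous capacity results for the pairwise Hebbian rule certify the stored patterns, but leave open what other attractors the network has. We address this question for the firing rate model with a covariance-based synaptic matrix and homeostatic inhibition. The network has $n$ neurons and stores $P\sim\ell n/(p\log(1/p))$ random memories of activity $p\to0$. When inhibition excludes mixtures and $\ell$ is below an explicit threshold, we prove that there are exactly $2P+1$ equilibria, and that almost every trajectory converges to a memory or to the silent state. For steep activation functions the threshold is sharp: above it there are at least $e^{pn}$ spurious attractors, unrelated to any memory. Optimized over the activation function and the design currents, the spurious-free capacity is $n/(4p\log(1/p))$, one half of the Tsodyks–Feigel'man capacity. The optimum is approached when excitatory and inhibitory currents are balanced.

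**Keywords** Associative Memory · Rate Models · Spurious Attractors

## 1 Introduction

Spurious attractors have accompanied associative memory networks since the work of Hopfield (1982, 1984). The Hebbian rule makes the prescribed patterns attracting, but it also creates their negatives, their mixtures (Amit et al., 1985) and, at extensive load, a glassy family of states that resemble no pattern (Amit et al., 1987). Proposed remedies change the learning rule or the model, as in unlearning (Hopfield et al., 1983) and in oscillator networks (see Montanari et al., 2026). The rigorous theory of capacity has meanwhile concentrated on what happens at or near the stored patterns, for both dense (McEliece et al., 1987; Newman, 1988) and sparse memories (Gripon et al., 2016; Löwe & Vermet, 2026).

Low activity and inhibition offer a more biological remedy. Tsodyks & Feigel'man (1988) computed that the covariance rule retrieves up to $n/(2p\log(1/p))$ patterns of small activity $p$, matching the optimum of Gardner (1988). Mean-field studies suggest that such networks also have fewer spurious states. Inhibition can suppress mixtures (Horner & Kühn, 1997), and with threshold-linear units glassy effects are weak (Treves, 1991) and mixtures are mostly unstable (Roudi & Treves, 2003). These studies examine particular families of states and do not exclude all others. Building on Dayan & Abbott (2005, Section 7.4), Betteti, Baggio, Bullo & Zampieri (2024) gave a general synaptic design for the *firing rate* model. For deterministic, equally correlated memories they established stability conditions, excluded anti-memories, and observed numerically that inhibition widens the region of stability. They left the capacity for random memories open. Their aim of stabilizing only the intended memories raises a stronger question: how many memories can this network hold before it acquires any other attractor?

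This paper contributes (i) a complete description of the equilibria and of the limits of the trajectories, at loads of the Tsodyks–Feigel'man order, and (ii) the sharp load at which that description fails. Our first theorem shows that below an explicit load the memories and the silent state are the only attractors. The second constructs exponentially many *phantom memories*, sets of neurons that crosstalk alone has wired into self-sustaining assemblies. The third determines the spurious-free capacity of steep designs and shows that the best value over all designs is $n/(4p\log(1/p))$. To our knowledge, neither a complete classification at such loads nor this threshold was previously known for a pairwise Hebbian network. Phantom memories are related to the large-average submatrices of Gaussian matrices (Bhamidi et al., 2017; Gamarnik et al., 2021), whose isolation in the sparse limit was predicted by Erba et al. (2024). To construct them we combine a second moment estimate with concentration of measure, an idea due to Frieze (1990). All proofs are in the Appendix.

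**Notation:** We set $k=pn$ and $L=\log(1/p)$. The symbol $\mathbf 1$ is the vector of ones, $\mathbf 1_A$ is the indicator of a set $A$, and $|A|$ is its cardinality. Euclidean and operator norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. We also use quantities normalized by the size of a memory:
$$\langle v,w\rangle=\frac{v^\top w}{k},\qquad |v|_2^2=\langle v,v\rangle,\qquad |v|_1=\frac1k\sum_i|v_i|.$$
Distances between states are measured in $|\cdot|_1$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-m})$ for every $m$.

## 2 Retrieval capacity vs. spurious-free capacity

We study the *firing rate* model
$$\dot x=-x+\Phi(Wx),\qquad \Phi(u)_i=\phi(u_i),\tag{FR}$$
on the forward invariant cube $[0,1]^n$.

**Assumption 1** (Rectified and saturating activation functions). *The function $\phi:\mathbb R\to[0,1]$ is weakly increasing and $\rho$-Lipschitz. It vanishes exactly on $(-\infty,I^\star]$, where $I^\star>0$, and $\int_0^\infty(1-\phi)<\infty$.*

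**Assumption 2** (Sparse random memories). *The entries of the prototypical memories $\xi^1,\dots,\xi^P\in\{0,1\}^n$ are independent Bernoulli$(p)$ variables. As $n\to\infty$,*
$$p\to0,\qquad pn\ge\log^7 n,\qquad Pp\log(1/p)/n\to\ell\in[0,\infty).$$

We call $\ell$ the *load*. A current $I>I^\star$ is called *stable* if, near $I$, the function $\phi$ has a Lipschitz constant smaller than $\phi(I)/I$.

**Assumption 3** (Design currents). *The currents satisfy $I_0<I^\star<I_1$, and $I_1$ is stable.*

For smooth $\phi$, stability of $I_1$ reads $\phi'(I_1)I_1<\phi(I_1)$. The opposite strict inequality already destabilizes equally correlated memories (Betteti et al., 2024, Remark 3). A *design* is a triple $(\phi,I_0,I_1)$, held fixed as $n\to\infty$. Assumptions 1–3 are in force throughout.

**From the design to the synaptic matrix.** Let $x_1=\phi(I_1)$. The *retrievable memories* are $\bar\xi^\mu=x_1\xi^\mu$, and the synaptic matrix is
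$$W=\alpha C+\frac\gamma n\mathbf 1\mathbf 1^\top,\qquad C_{ij}=\frac1{p(1-p)n}\sum_{\mu=1}^P(\xi_i^\mu-p)(\xi_j^\mu-p)\quad(i\ne j),\qquad C_{ii}=0,\tag{1}$$
with
$$\alpha=\frac{I_1-I_0}{x_1},\qquad \gamma=\frac{pI_1+(1-p)I_0}{px_1}.$$
This is the matrix of Betteti et al. (2024), with the self-couplings of the covariance term removed. They would have size about $\alpha P/n$, which diverges at every positive load. In terms of the *inhibition* $g=-I_0/x_1$,
$$Wx=\alpha Cx-(g-p\alpha)|x|_1\mathbf 1,\qquad \alpha-g=I_1/x_1.\tag{2}$$

**From the energy to attractors.** For $0\le z<1$ let $\phi^{-1}(z)=\min\{I\ge I^\star:\phi(I)=z\}$. The energy
$$E(x)=-\frac12\langle x,Wx\rangle+\frac1k\sum_iG(x_i),\qquad G(y)=\int_0^y\phi^{-1}(z)\,dz,\tag{3}$$
decreases along trajectories, and its local minimizers are equilibria. We say that a family of states is *robustly stored* if, uniformly over the family:

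- each state is within distance $o(1)$ of a local minimizer of $E$;
- for every $r>0$ there is $r'>0$ such that, for large $n$, a trajectory starting within $r'$ of the state stays within $r$ of it forever.

The second property tolerates an arbitrary corruption of $r'pn$ neurons.

The following auxiliary result is the *firing rate* counterpart of the signal-to-noise calculation of Tsodyks & Feigel'man (1988). Set
$$\ell_{\rm R}=\frac12\Big(\frac{I^\star-I_0}{I_1-I_0}\Big)^2=\frac{(I^\star/x_1+g)^2}{2\alpha^2}<\frac12.\tag{4}$$

**Proposition 1** (Retrieval). *If $\ell<\ell_{\rm R}$, then w.o.p. the memories $\bar\xi^\mu$ are robustly stored. If $\ell>\ell_{\rm R}$, there is $r>0$ such that, with probability tending to one, no equilibrium lies within $r$ of $\bar\xi^1$.*

We are interested in a more demanding property. A design is *spurious-free at load $\ell$* if the following holds with probability tending to one, along every sequence allowed by Assumption 2: there are equilibria $x^\mu$ with $\max_\mu|x^\mu-\bar\xi^\mu|_1=o(1)$, and almost every trajectory converges to one of them or to the origin. The *spurious-free capacity* $\ell_{\rm SF}$ is the supremum of the $\ell_0\ge0$ such that the design is spurious-free at all loads $\ell<\ell_0$. The origin must be allowed, because $I^\star>0$ makes it stable for every $W$. It represents the absence of recall.

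## 3 Equilibria below the threshold

### 3.1 Design parameters

The activation function enters through two constants. The first is the smallest recurrent gain that can sustain a uniformly active population,
$$\overline\beta=\min_{I>I^\star}\frac I{\phi(I)}.\tag{5}$$
We denote the largest minimizer by $\hat I$. The second constant accounts for populations with unequal rates. It is the largest $\underline\beta$ such that
$$2\,\mathbb E[U]\,\mathbb E[\phi(U)]\ \ge\ \underline\beta\,\big(\mathbb E[\phi(U)^2]+\mathbb E[\phi(U)]^2\big)\tag{6}$$
for all bounded random variables $U\ge I^\star$. We call $\phi$ *steep* if $\underline\beta=\overline\beta$.

**Lemma 1** (Steep activation functions). *One always has $I^\star\le\underline\beta\le\min\{\overline\beta,2I^\star\}$. The function $\min\{1,\rho(I-I^\star)_+\}$ is steep if $\rho I^\star\ge1$. The function $\tanh(\rho(I-I^\star)_+)$ is steep if $\rho I^\star\ge1.8$.*

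For $I_0<0$, these constants define two loads,
$$\underline\ell=\frac{g\underline\beta}{\alpha^2},\qquad \overline\ell=\frac{g\overline\beta}{\alpha^2}.\tag{7}$$
Since $\underline\beta\le2I^\star$ and $x_1\le1$, equation (4) gives $\underline\ell\le\ell_{\rm R}$.

### 3.2 When the memories are the only attractors

**Theorem 1** (Complete classification of the equilibria). *Let $\phi$ be concave on $[I^\star,\infty)$ and let $I_0<0$. Suppose that $\ell<\underline\ell$ and that*
$$I_0+I_1<\overline\beta\,x_1.\tag{8}$$
*Let $x_{\rm u}$ be the unique solution in $(0,x_1)$ of $y=\phi(I_1y/x_1)$. Then the following statements hold w.o.p.*

1. *The model (FR) has exactly $2P+1$ equilibria. They are the origin and, for each $\mu$, a point $x^\mu$ within $o(1)$ of $\bar\xi^\mu$ and a point $z^\mu$ within $o(1)$ of $x_{\rm u}\xi^\mu$.*
2. *The origin and the points $x^\mu$ are asymptotically stable. The basin of $x^\mu$ contains all states within distance $r$ of $\bar\xi^\mu$, where $r>0$ does not depend on $n$ or $\mu$.*
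3. *Every trajectory converges. The initial conditions attracted to the points $z^\mu$ form a set of Lebesgue measure zero.*

Condition (8) is equivalent to $\alpha-2g<\overline\beta$. It says that two memories active together recruit too much inhibition to sustain themselves, and it is automatic when $I_0\le-I_1$.

**Remark 1** (Fixed activity). The theorem also covers fixed small $p$. For each $\ell_0<\underline\ell$ there is $p_0>0$ with the following property. If $n\ge2$, $(\log^7n)/n\le p\le p_0$ and $P\le\ell_0n/(pL)$, then with probability at least $1-1/n$ there are exactly $2P+1$ equilibria, of which $P+1$ are stable and attract almost every trajectory. Otherwise a sequence of counterexamples with $p\to0$ would have a subsequence contradicting Theorem 1.

### 3.3 A heuristic reading of the threshold

Consider a set of $ak$ neurons, unrelated to the memories and firing at unit rate. There are about $e^{akL}$ such sets. For the best of them, crosstalk supplies each member with a current $2\alpha\sqrt{\ell a}$, while inhibition removes $ga$. The net gain is at most
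$$\max_{a>0}\big(2\alpha\sqrt{\ell a}-ga\big)=\frac{\alpha^2\ell}{g},$$
which reaches $\overline\beta$ exactly at $\ell=\overline\ell$. The activation current thus eliminates small accidental assemblies, and inhibition eliminates large ones. The proof must also handle unequal rates, arbitrary supports, and states that combine memories with crosstalk.

## 4 Attractors above the threshold

### 4.1 On the emergence of phantom memories

**Theorem 2** (Phantom memories). *Suppose that one of the following conditions holds:*

- *(a) $1/4<\ell<\ell_{\rm R}$;*
- *(b) $\ell>\overline\ell$, $I_0<0$, $\phi$ is concave on $[I^\star,\infty)$, and $(\sqrt2-1)\hat I<I^\star$.*

*Then there are constants $a,y>0$ such that, w.o.p., at least $e^{pn}$ states $y\mathbf 1_A$ with $|A|=ak+o(k)$ are robustly stored. These sets $A$ share only $o(k)$ neurons with each other and with each memory. In case (a) one can take $a=1$ and $y=x_1$.*

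In case (a) the phantoms have the same size and firing rate as true memories. The last inequality in (b) holds for every steep function, since then $\hat I\le\overline\beta\le2I^\star$.

### 4.2 On the optimal design

**Theorem 3** (Spurious-free capacity).

1. *Every design has $\ell_{\rm SF}\le1/4$. If $I_0\ge0$, then $\ell_{\rm SF}=0$.*
2. *If $\phi$ is steep and concave on $[I^\star,\infty)$, $I_0<0$, and (8) holds, then*
$$\ell_{\rm SF}=\frac{|I_0|\,\overline\beta\,x_1}{(I_1-I_0)^2}\ \le\ \frac14\Big[1-\Big(\frac{I_1+I_0}{I_1-I_0}\Big)^2\Big].\tag{9}$$
3. *The supremum of $\ell_{\rm SF}$ over all designs is $1/4$.*

Inhibition is therefore necessary at every positive load. Among the designs of part 2, approaching the optimum requires $I_0/I_1\to-1$. The inhibitory current into the silent neurons must balance the net excitatory current into the active ones.

## 5 Illustrative examples

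### 5.1 Saturated linear activation functions

For $\phi(I)=\min\{1,\rho(I-I^\star)_+\}$, the constant $\overline\beta=I^\star+1/\rho$ is the saturation current. Take $0<\varepsilon\le1/3$ and
$$I_1=-I_0=1,\qquad I^\star=1-2\varepsilon,\qquad \rho=1/\varepsilon.$$
This design satisfies the hypotheses of Theorem 3(2), and
$$\ell_{\rm SF}=\frac{1-\varepsilon}4,\qquad \ell_{\rm R}=\frac{(1-\varepsilon)^2}2.\tag{10}$$
As $\varepsilon\to0$, the same design approaches both optimal values. It retrieves memories up to load $1/2$, and it is free of spurious attractors on exactly the first half of that range.

### 5.2 Rectified hyperbolic tangent

Take $\phi(I)=\tanh(4.8(I-0.4)_+)$ and $I_1=0.9$. This function is steep, with $\overline\beta\approx0.778$ and $x_1\approx0.984$. For $I_0=-0.3$, formulas (9) and (4) give $\ell_{\rm SF}\approx0.16$ and $\ell_{\rm R}\approx0.17$. For the balanced choice $I_0=-0.9$, they give $\ell_{\rm SF}\approx0.21$ and $\ell_{\rm R}\approx0.26$.

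## 6 Conclusion

With a positive activation current and homeostatic inhibition, the plain covariance rule stores a number of memories of the Tsodyks–Feigel'man order with no attractor other than the memories and the silent state. In the best design this guarantee costs a factor of two in capacity, and the factor cannot be reduced. The results are asymptotic in the sparse limit and give no numerical value for $p_0$. They do not cover activation functions that are positive everywhere, and for functions that are not steep they give only bounds on $\ell_{\rm SF}$. The exact threshold in these cases remains open.

## Appendix

Write $A_\mu$ for the support of $\xi^\mu$, and set $A_M=\bigcup_{\mu\in M}A_\mu$ and $\zeta^\mu=\xi^\mu-p\mathbf 1$. Let $\mathcal K(S)$ be the set of vectors in $[-1,1]^n$ supported in $S$. Define
$$v\odot w=\tfrac12(vw^\top+wv^\top),\qquad Q(v,w)=|v|_2^2|w|_2^2+\langle v,w\rangle^2,$$
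so that $\|v\odot w/k\|_F^2=Q(v,w)/2$. The letter $c$ denotes positive constants independent of $n$.

If an estimate holds w.o.p. at every fixed accuracy, a diagonal argument makes it hold w.o.p. with a deterministic error $o(1)$. Arguments about the dynamics are carried out along an arbitrary sequence of realizations satisfying such estimates, so their conclusions are uniform. Note that $P=O(n^2)$, $k\ge L^7$ and $Pp^2L=(\ell+o(1))k$.

### On steep activation functions

*Proof of Lemma 1.* The bracket in (6) is at most $2\mathbb E\phi(U)$, so $\underline\beta\ge I^\star$. Constant $U$ gives $\underline\beta\le\overline\beta$. Next let $U=I$ with probability $q$ and $U=I^\star$ otherwise. Sending $q\to0$ and then $I\to\infty$ gives $\underline\beta\le2I^\star$.

Put $\hat x=\phi(\hat I)$. We claim that $\phi$ is steep whenever
$$\phi^{-1}(z)\ge\overline\beta\Big(z+\frac{(z-\hat x)^2}{2\hat x^2}\Big),\qquad0\le z<1.\tag{11}$$
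Let $m$ and $V$ be the mean and variance of $\phi(U)$, so that $0\le V\le m(1-m)$. By (11), which extends to $z=1$ by continuity, it suffices to show that $m(V+(m-\hat x)^2)-\hat x^2V\ge0$. This expression is affine in $V$. It is non-negative at $V=0$ and equals $m^2(1-\hat x)^2$ at $V=m(1-m)$, which proves the claim.

For the saturated linear function, $\hat x=1$ and (11) reads $I^\star+z/\rho\ge\overline\beta(1+z^2)/2$. This holds at $z=0$ and $z=1$ when $\rho I^\star\ge1$, and in between by convexity.

For the hyperbolic tangent, the line $\overline\beta z$ is tangent to $\phi^{-1}$ at $\hat x$, and $(\phi^{-1})''$ is increasing. By Taylor's formula, $(\phi^{-1}(z)-\overline\beta z)/(z-\hat x)^2$ is increasing in $z$. It is therefore enough to check (11) at $z=0$, where it reads $\overline\beta\le2I^\star$. This follows by evaluating (5) at $I=I^\star+1.2/\rho\le\frac53I^\star$, since $\tanh1.2>5/6$. ∎

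### On the restriction of the synaptic matrix to small sets

We first compute the contribution of one memory. Let $\zeta=\zeta^1$ and $Y(v,w)=\sum_{i\ne j}v_iw_j\zeta_i\zeta_j$.

**Lemma 2** (Exponential moments). *The estimate*
$$P\log\mathbb Ee^{L\tilde Y}=kL\big(\ell\|H\|_F^2+o(1)\big)$$
*holds uniformly in each of the following settings.*

1. *The constants $R\ge1$ and $0<\delta\le1/(80R^2)$ are fixed. For $j=1,2$, the vectors $v_j,w_j\in[-R,R]^n$ are supported in a set $S_j$ with $|S_j|\le Rk$, and*
$$H=\frac1k\sum_jv_j\odot w_j,\qquad\tilde Y=\frac1k\sum_jY(v_j,w_j)\,\mathbb 1\{|A_1\cap S_j|\le\delta k\}.$$
2. *$H=v\odot w$ and $\tilde Y=Y(v,w)$, where $\|v\|,\|w\|\le1/16$ and $\|w\|_\infty\le L^{-3/2}$.*

*Proof.* If $|\lambda|\le L/2$, then $\log\mathbb Ee^{\lambda\zeta_i}\le p\lambda^2e^{|\lambda|}\le\sqrt p\,\lambda^2$. Otherwise it is at most $|\lambda|\le2\lambda^2/L$. Since $\sqrt pL\le1$, we obtain
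$$\log\mathbb Ee^{\lambda v^\top\zeta}\le\sqrt p\,\lambda^2\|v\|^2\qquad\text{if }|\lambda|\|v\|_\infty\le L/2,\tag{12}$$
$$\mathbb P(|v^\top\zeta|>r)\le2e^{-Lr^2/(8\|v\|^2)}\qquad\text{for all }v\text{ and }r>0.\tag{13}$$

In setting 1, absorb a factor $k^{-1/2}$ into each vector. In both settings each term then has $\|v\|,\|w\|=O(1)$ and $\|w\|_\infty\le L^{-3/2}$. With $\circ$ denoting the entrywise product,
$$Y(v,w)=(v^\top\zeta)(w^\top\zeta)-(1-2p)(v\circ w)^\top\zeta-p(1-p)v^\top w.\tag{14}$$
Let $Y$ be $\tilde Y$ with the indicators removed.

By (12) with $\lambda=L^{7/3}$, both $|w^\top\zeta|$ and $|(v\circ w)^\top\zeta|$ are at most $L^{-5/4}$, except with probability $o(p^8)$. By (13), $|v^\top\zeta|\le8\|v\|$ except with probability $2p^8$. Each indicator vanishes with probability at most $(eRp/\delta)^{\delta k}=o(p^8)$. Hence, outside an event $\mathcal B$ of probability $O(p^8)$, we have $\tilde Y=Y$ and $L|Y|=o(1)$.

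We next show that $\mathbb Ee^{2L\tilde Y}=O(1)$. In setting 1, on the event of the relevant indicator, $|v^\top\zeta|\le2R\delta\sqrt k$. For $r$ up to this value, (12) applies with $\lambda=20Lr$ and gives $\mathbb P(|v^\top\zeta|>r)\le2e^{-19Lr^2}$. In setting 2, the same tail bound follows for all $r$ from (13). Thus $e^{8L(v^\top\zeta)^2}$, restricted to the event of the indicator, has bounded expectation, and the same holds for $w$. Also $\mathbb Ee^{8L|(v\circ w)^\top\zeta|}=O(1)$ by (12). Hölder's inequality and (14) give the claim.

By (13) and (14), $\mathbb EY^4=O(1)$. Expand the exponential outside $\mathcal B$, and use Cauchy–Schwarz on $\mathcal B$. Since $\mathbb EY=0$ and $\mathbb EY^2=2p^2(1-p)^2\sum_{i\ne j}H_{ij}^2$, this gives
$$\mathbb Ee^{L\tilde Y}=1+\big(\tfrac12+o(1)\big)L^2\,\mathbb EY^2+O(L^2p^4)=1+L^2p^2\big(\|H\|_F^2+o(1)\big).$$
Take logarithms and multiply by $P$. ∎

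Given $\delta$, call a memory *heavy for $S$* if $|A_\mu\cap S|>\delta k$. Let $C^S$ be the matrix $C$ with the heavy memories omitted from its sum. A *test* is a pair $(S,H)$ as in Lemma 2(1), with $S_1=S_2=S$.

**Lemma 3** (Union bound). *Fix $R$ and $\varepsilon>0$, and then a sufficiently small $\delta$. Let $b\le R$, and consider a deterministic family of at most $e^{bkL+O(k)}$ tests. With probability at least $1-e^{-ckL}$, all of them satisfy*
$$\operatorname{tr}(HC^S)\le2\sqrt{\ell b}\,\|H\|_F+\varepsilon.$$
*The same is true if a prescribed set of memories is omitted.*

*Proof.* The variable $k(1-p)\operatorname{tr}(HC^S)$ is a sum of at most $P$ independent copies of $\tilde Y$. Given $\eta>0$, put
$$t=\sqrt{\frac{b+\eta}{\ell\|H\|_F^2+\eta}},\qquad h=2\sqrt{(b+\eta)(\ell\|H\|_F^2+\eta)}.$$
The value $t$ is bounded in terms of $R$ and $\eta$. For small $\delta$, Lemma 2 applied to $tH$ gives
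$$\mathbb P\big(\operatorname{tr}(HC^S)>h\big)\le e^{-kL(th-\ell t^2\|H\|_F^2-o(1))}\le e^{-kL(b+\eta-o(1))}.$$
Sum over the family, and choose $\eta$ small. ∎

**Lemma 4** (Uniform estimates). *For each fixed $R$, the following statements hold w.o.p., uniformly in the sets and vectors involved.*

1. *$|A_\mu|=k+o(k)$, and $|A_\mu\cap A_\nu|=o(k)$ for $\mu\ne\nu$.*
2. *Fix $\varepsilon>0$ and a sufficiently small $\delta$. If $|S|\le Rk$, the set $M$ of memories heavy for $S$ has $|M|\le2R/\delta$. With $b=|S\setminus A_M|/k$, all $v,w\in\mathcal K(S)$ satisfy*
$$\Big|\langle v,Cw\rangle-\sum_{\mu\in M}\langle v,\xi^\mu\rangle\langle w,\xi^\mu\rangle\Big|\le\sqrt{2\ell b\,Q(v,w)}+\varepsilon.\tag{15}$$
3. *If $v,w\in[-1,1]^n$, $|v|_1\le r\le R$ and $|w|_1\le s\le R$, then*
$$|\langle v,Cw\rangle|\le s+(r+s)\sqrt{2\ell s}+o(1).\tag{16}$$
4. *For every $\varepsilon>0$ there is $\eta>0$ such that $\|(C-\xi^\mu\xi^{\mu\top}/k)_{SS}\|\le\varepsilon$ whenever $S\supseteq A_\mu$ and $|S\setminus A_\mu|\le\eta k$.*

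*At any fixed accuracy, statements 1–3 fail with probability at most $e^{-ck}$.*

*Proof.* (1) This follows from binomial tail bounds.

(2) The bound on $|M|$ follows from (1) and inclusion–exclusion. Fix a set $M$ of at most $2R/\delta$ indices and an integer $j=bk\le Rk$. Condition on the memories in $M$, which we may assume have at most $2k$ active neurons each. Since $\binom nj\le e^{jL+k}$, there are at most $e^{bkL+O(k)}$ sets $S$ with $|S\setminus A_M|=j$.

For each such $S$, let $v,w$ range over a grid of $\mathcal K(S)$ with fixed small mesh that contains the vertices. This adds a factor $e^{O(k)}$. Apply Lemma 3 to the memories outside $M$, with $H=\pm v\odot w/k$, and sum the failure probabilities over the polynomially many pairs $(M,j)$. Taking for $M$ the actual set of heavy memories, we obtain on the grid
$$|\langle v,C^Sw\rangle|\le\sqrt{2\ell b\,Q(v,w)}+\varepsilon/2.$$
The bound at the vertices shows that this bilinear form is $O(1)$ on $\mathcal K(S)$. Rounding therefore extends the estimate to all $v,w$, with an error proportional to the mesh. Finally, each heavy memory adds $\langle v,\xi^\mu\rangle\langle w,\xi^\mu\rangle+o(1)$.

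(3) By convexity, we may take $v,w$ with entries in $\{0,\pm1\}$ and supports of sizes at most $\lceil rk\rceil$ and $\lceil sk\rceil$. Apply (15) to the union of the supports. Up to $o(1)$, we have $b\le r+s$ and $Q\le s(r+s)$. By (1), the sum over $M$ is at most $s+o(1)$ in absolute value.

(4) Condition on $\xi^\mu$, and let $C'$ be $C$ without this memory. On $S$, the omitted term is $\xi^\mu\xi^{\mu\top}/k+o(1)$ in operator norm. Bernstein's inequality gives
$$\mathbb P(|C'_{ij}|>\varepsilon L^{-3})\le2e^{-ckL^{-5}}\le2e^{-c\log^2n},$$
so $\max|C'_{ij}|=o(L^{-3})$ w.o.p.

Take a $1/4$-net of at most $9^{|S|}$ unit vectors supported in $S$. It suffices to bound $z^\top C'z$ on this net. In the spirit of Friedman et al. (1989), split $z=z'+z''$, where $z'$ contains the entries larger than $L^{-3/2}$ in absolute value. Then
$$z^\top C'z=z'^\top C'z'+(z+z')^\top C'z''.$$
The vector $z'$ has at most $L^3$ non-zero entries, so the first term is $o(1)$. Apply Lemma 2(2) to $\pm t(z+z')$ and $z''/16$, with a small constant $t$. It shows that the second term exceeds $\varepsilon/4$ in absolute value with probability at most $e^{-ckL}$, where $c$ does not depend on $\eta$. There are at most $e^{\eta kL+O(k)}$ choices of $(\mu,S,z)$, so any $\eta<c$ suffices. ∎

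### On assemblies and the energy landscape

The first lemma is a quantitative form of the energy argument of Hopfield (1984) and Betteti et al. (2024, Theorem 3).

**Lemma 5** (Dissipation). *Along every trajectory in the cube,*
$$E(x(t))\le E(x(0))-\frac1{2\rho}\int_0^t|\dot x|_2^2.$$
*Consequently, local minimizers of $E$ are equilibria. If there are finitely many equilibria, every trajectory converges.*

*Proof.* The function $G$ is convex and continuous on $[0,1]$. Since $\phi$ is increasing and $\rho$-Lipschitz, all $I\in\mathbb R$ and $z\in[0,1]$ satisfy
$$G(z)\ge G(\phi(I))+I\,(z-\phi(I))+\frac{(z-\phi(I))^2}{2\rho}.\tag{17}$$
Let $f=\Phi(Wx)-x$. Convexity and (17) give $E(x+hf)\le E(x)-h|f|_2^2/(2\rho)+O(h^2)$ for $0\le h\le1$. Summing along Euler polygons and letting $h\to0$ proves the inequality. As $\dot x$ is uniformly continuous, $\dot x\to0$. The limit set is therefore a connected set of equilibria. ∎

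True and phantom memories are described by the same structure. Call $A$ an *$(a,\sigma)$-assembly* if $|A|=ak+o(k)$ and the matrix $N=C-\sigma\mathbf 1_A\mathbf 1_A^\top/k$ satisfies
$$|\langle v,Nw\rangle|\le\sqrt{2\ell b\,Q(v,w)}+b^2+o(1)\tag{18}$$
uniformly over sets $B$ disjoint from $A$ with $|B|=bk\le k$, and over $v,w\in\mathcal K(A\cup B)$.

Every $A_\mu$ is a $(1,1)$-assembly. Indeed, in (15) the heavy memories other than $\mu$ have almost disjoint traces on $B$, and together they contribute at most $b^2+o(1)$.

**Lemma 6** (Energy wells). *Let $I$ be a stable current, and put $y=\phi(I)$ and $\beta=I/y$. Suppose that*
$$a(\alpha\sigma-g)=\beta,\qquad \alpha y\sqrt{2\ell a}<I^\star+gay.\tag{19}$$
*Then the states $y\mathbf 1_A$, with $A$ an $(a,\sigma)$-assembly, are robustly stored.*

*Proof.* Write $x=y\mathbf 1_A+d+z$, with $d$ supported in $A$ and $z\ge0$ supported outside $A$. Put
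$$b=|z|_1,\qquad\bar d=\langle\mathbf 1_A,d\rangle,\qquad\Delta=|d|_2^2+b,\qquad x_A=y\mathbf 1_A+d.$$
Then $\Delta\le|x-y\mathbf 1_A|_1\le O(\sqrt\Delta)+\Delta$. Assume $\Delta\le1/4$.

The vector $z$ is a convex combination of indicators of sets of at most $\lceil bk\rceil$ neurons outside $A$. Hence (18) gives, up to $o(1)$,
$$\langle x_A,Nx_A\rangle=0,\qquad|\langle z,Nx_A\rangle|\le\sqrt{2\ell}\,b\,|x_A|_2+b^2,\qquad\langle z,Nz\rangle=O(b^{3/2}).$$
Let $\Gamma(t)=G(y+t)-G(y)-It$. Expanding (3) with (2) and the first condition in (19),
$$E(x)-E(y\mathbf 1_A)=\Big[\frac1k\sum_{i\in A}\Gamma(d_i)-\frac\beta{2a}\bar d^{\,2}\Big]+\Big[\frac1k\sum_iG(z_i)+gayb-\alpha\langle z,Nx_A\rangle\Big]+O(\Delta^{3/2})+o(1).$$

We have $G(z_i)\ge I^\star z_i$ and $|x_A|_2\le y\sqrt a+\sqrt\Delta+o(1)$. By the second condition in (19), the second bracket is at least $cb-O(\Delta^{3/2})-o(1)$.

For the first bracket, (17) gives $\Gamma(t)\ge t^2/(2\rho)$. Stability of $I$ gives $\Gamma(t)\ge\beta't^2/2$ for $|t|\le t_0$, with constants $\beta'>\beta$ and $t_0>0$. Let $d'$ consist of the entries of $d$ with $|d_i|\le t_0$. Then
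$$|\bar d|\le\sqrt a\,|d'|_2+|d|_2^2/t_0+o(1),$$
so the first bracket is at least $c|d|_2^2-O(\Delta^{3/2})-o(1)$.

For an upper bound, use the uniform continuity of $G$ and $G(z_i)\le G(1)z_i$. We obtain a constant $r_0>0$ and an increasing function $\omega$ with $\omega(0+)=0$ such that
$$c\Delta-o(1)\le E(x)-E(y\mathbf 1_A)\le\omega(\Delta)+o(1)\qquad\text{for }\Delta\le r_0.$$
A minimizer of $E$ on $\{\Delta\le r_0\}$ thus has $\Delta=o(1)$, and it is a local minimizer. If $r'<r\le r_0$ and $\omega(r')<cr/2$, then by Lemma 5 a trajectory starting in $\{\Delta\le r'\}$ cannot reach $\Delta=r$. ∎

*Proof of Proposition 1.* For $a=\sigma=1$ and $I=I_1$, condition (19) is equivalent to $\ell<\ell_{\rm R}$. This proves the first claim.

Let $\ell>\ell_{\rm R}$, and choose $0<h<\sqrt{2\ell}$ with $x_1(\alpha h-g)>I^\star$. Condition on $\xi^1$ and on the entries of all memories in $A_1$, and put $O_\nu=\zeta^{\nu\top}\xi^1$ for $\nu\ge2$. By the inequalities of Bernstein and Chebyshev, with probability tending to one,
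$$\max_\nu|O_\nu|\le k/L^2,\qquad\sum_\nu O_\nu^2=(1+o(1))Pkp.$$
For $i\notin A_1$, the variables
$$h_i=(C\xi^1)_i=\frac1{k(1-p)}\sum_{\nu\ge2}\zeta_i^\nu O_\nu+O(p)$$
are conditionally i.i.d., and $L^{-1}\log\mathbb Ee^{tLh_i}\to\ell t^2/2$ for every $t$. The Gärtner–Ellis theorem (Dembo & Zeitouni, 1998, Theorem 2.3.6) gives $\mathbb P(h_i>h)=p^{h^2/(2\ell)+o(1)}$, which is much larger than $p$. With probability tending to one, there is therefore a set $B$ of $\lceil k\rceil$ neurons outside $A_1$ on which $W\bar\xi^1\ge I^\star+c$.

Suppose that $x$ is an equilibrium within $r$ of $\bar\xi^1$. By (16), the average of $|(W(x-\bar\xi^1))_i|$ over $B$ is $O(\sqrt r)+o(1)$. Hence
$$r\ge\langle\mathbf 1_B,x\rangle\ge\phi(I^\star+c)-O(\sqrt r)-o(1),$$
which is impossible for small $r$. ∎

### The classification result

*Proof of Theorem 1.* Let $x\ne0$ be an equilibrium, and put
$$u=Wx,\qquad s=|x|_1,\qquad S=\{i:u_i\ge I^\star\},\qquad\chi=\sqrt{\ell/\underline\ell}<1.$$
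The set $S$ contains the support of $x$.

**Step 1: the total activity is bounded above and below.** Since $\langle x,u\rangle\ge I^\star s$,
$$\alpha\langle x,Cx\rangle\ge I^\star s+(g-p\alpha)s^2.\tag{20}$$
If $s\ge R\ge1$, then (16) applied to $Rx/s$ gives $\langle x,Cx\rangle=O(s^2/\sqrt R)$. This contradicts (20) for a large constant $R$.

Suppose instead that $s\to0$ along a subsequence. By Lemma 4(4), $\|C_{BB}\|=o(1)$ whenever $|B|=o(k)$. If $sk\ge1$, then $x$ is a convex combination of indicators of sets of size at most $2sk$, so $\langle x,Cx\rangle=o(s)$. If $sk<1$, the same follows from $\max|C_{ij}|=o(1)$. This again contradicts (20). Hence $c\le s\le1/c$.

**Step 2: $|S|=O(k)$.** Since $\underline\beta\le2I^\star$,
$$\alpha\sqrt{2\ell s}\le2\chi\sqrt{I^\star gs}\le\chi(I^\star+gs).$$
If $S$ contained a set $B$ of $\lceil Rk\rceil$ neurons, then (16) with $v=\mathbf 1_B$ and $w=x$ would give
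$$R(I^\star+gs)\le\alpha s+\chi(R+s)(I^\star+gs)+o(1).$$
This fails for a large constant $R$.

**Step 3: $S$ is almost covered by memories.** Fix $\varepsilon>0$ and take $M$ from Lemma 4(2). In Steps 3 and 4, implied constants do not depend on $\varepsilon$ or $|M|$. Put $B=S\setminus A_M$ and $b=|B|/k$, and suppose that $b>0$.

Let $U$ be the current of a uniformly chosen neuron of $B$, and set $\bar u=\mathbb EU$ and $\bar x=\mathbb E\phi(U)$. Apply (15) with $v=\mathbf 1_B$ and $w=x$. The sum over $M$ vanishes, so
$$b(\bar u+gs)\le\alpha b\sqrt{2\ell\,(|x|_2^2+b\bar x^2)}+O(\varepsilon).$$
Now use $x_i^2\le x_i$ outside $B$, inequality (6) on $B$, and $\underline\beta\le2\bar u$. This gives
$$|x|_2^2+b\bar x^2\le(s-b\bar x)+b\big(\mathbb E\phi(U)^2+\bar x^2\big)\le\frac{2\bar us}{\underline\beta}.$$
Therefore
$$b(\bar u+gs)\le2\chi b\sqrt{\bar ugs}+O(\varepsilon)\le\chi b(\bar u+gs)+O(\varepsilon).$$
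Since $\bar u\ge I^\star$ and $\chi<1$, we conclude that $b=O(\varepsilon)$.

**Step 4: one memory suffices.** For $\mu\in M$, let $m_\mu=\langle x,\xi^\mu\rangle$. Let $S_\mu$ be the set of neurons of $S\cap A_\mu$ that belong to no other memory in $M$. These sets cover $S$ up to $O(\varepsilon k)$ neurons. Taking for $v$ a vector of signs in (15),
$$\frac1k\sum_{\mu\in M}\sum_{i\in S_\mu}|u_i-(\alpha m_\mu-gs)|=O(\sqrt\varepsilon).\tag{21}$$
Let $M'=\{\mu\in M:\alpha m_\mu-gs\ge I^\star/2\}$. Since $u_i\ge I^\star$ on $S$, the sets $S_\mu$ with $\mu\notin M'$ have total size $O(\sqrt\varepsilon\,k)$.

For $\mu\in M'$ we have $m_\mu\ge I^\star/(2\alpha)$. By (21) and (5),
$$m_\mu\le\phi(\alpha m_\mu-gs)+O(\sqrt\varepsilon)\le\frac{\alpha m_\mu-gs}{\overline\beta}+O(\sqrt\varepsilon).$$
If $|M'|\ge2$, the smallest of these overlaps satisfies $s\ge2m_\mu-o(1)$. Then $(\overline\beta-\alpha+2g)m_\mu\le O(\sqrt\varepsilon)$, which contradicts (8) for small $\varepsilon$. Thus $|M'|\le1$. As $\varepsilon$ is arbitrary, $|S\setminus A_\mu|=o(k)$ for some $\mu$.

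**Step 5: reduction to a scalar equation.** Enlarge $S$ so that it contains $A_\mu$. Put $\mathbf e=\xi^\mu/\|\xi^\mu\|$ and $\beta_1=I_1/x_1$. By Lemma 4(4) and (2),
$$\|(W-\beta_1\mathbf e\mathbf e^\top)_{SS}\|=o(1).\tag{22}$$
Let $m=\langle x,\xi^\mu\rangle=s-o(1)$. On $S$ we then have $u=\beta_1m\xi^\mu+o(1)$ in $|\cdot|_2$. Thus $x$ is within $o(1)$ of $\phi(\beta_1m)\xi^\mu$, and $m=\phi(\beta_1m)+o(1)$.

The function $y\mapsto\phi(\beta_1y)-y$ is negative on $(0,I^\star/\beta_1]$ and concave afterwards. It vanishes at $x_1$, and its slopes near $x_1$ are at most $-c$ because $I_1$ is stable. It therefore has exactly one other positive zero $x_{\rm u}<x_1$, near which its slopes are at least $c$. Since $m$ is bounded away from zero, $m=y+o(1)$ with $y\in\{x_{\rm u},x_1\}$. We say that $x$ has *type* $(\mu,y)$.

**Step 6: each type occurs at most once.** For any two states,
$$\Phi(Wx)-\Phi(Wx')=DW(x-x'),$$
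where $D$ is the diagonal matrix of divided differences of $\phi$. We use the right derivative when two currents coincide.

Suppose that $x,x'$ are equilibria of the same type, and let $S$ be the union of their sets. Alternatively, suppose that both states lie in a sufficiently small neighborhood, depending on $n$, of one such equilibrium. In either case $D$ vanishes outside $S$. Moreover, all but $o(k)$ neurons of $A_\mu$ have both currents within $o(1)$ of $\beta_1y$. Hence $D$ belongs to the convex set $\mathcal D_y$ of diagonal matrices supported in $S$, with entries in $[0,\rho]$, that satisfy
$$\beta_1\mathbf e^\top D\mathbf e\le1-c\quad\text{if }y=x_1,\qquad\beta_1\mathbf e^\top D\mathbf e\ge1+c\quad\text{if }y=x_{\rm u}.$$

For $D\in\mathcal D_y$ the matrix $\mathrm{Id}-DW$ is invertible. Indeed, if $d=DWd$, then $d$ is supported in $S$, and (22) gives $d=\beta_1(\mathbf e^\top d)D\mathbf e+o(\|d\|)$. Multiplying by $\mathbf e^\top$ yields $\mathbf e^\top d=o(\|d\|)$, and hence $d=0$. Taking $d=x-x'$ proves uniqueness.

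**Step 7: counting and stability.** There are at most $2P+1$ equilibria, so every trajectory converges. The origin is asymptotically stable because $\Phi(Wx)=0$ near it.

Since $\ell<\ell_{\rm R}$, Proposition 1 provides an equilibrium $x^\mu$ of type $(\mu,x_1)$ that is a local minimizer of $E$. It is a strict minimizer, since nearby points of equal energy would also be equilibria. By Lemma 5 it is asymptotically stable. It is the only equilibrium within $(x_1-x_{\rm u})/2$ of $\bar\xi^\mu$, so robust storage gives the basin in statement 2.

The map $x\mapsto x-\Phi(Wx)$ has Brouwer degree $1$ on a large ball, because $\Phi$ is bounded. Near an equilibrium $x^*$ of type $(\mu,y)$, convexity of $\mathcal D_y$ makes this map homotopic, without further zeros, to $(\mathrm{Id}-D_0W)(x-x^*)$ for any $D_0\in\mathcal D_y$. Its index is therefore $\pm1$. The index is $+1$ at $x^\mu$, where $D_0=0$ is allowed, and it is $+1$ at the origin. The remaining indices must sum to $-P$. Hence all $P$ types $(\mu,x_{\rm u})$ occur.

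**Step 8: the points $z^\mu$ attract a null set.** Take a small closed ball around $z^\mu$ in which Step 6 applies. Suppose that two distinct trajectories remain in it forever, and that their difference $d$ is initially a positive multiple of $\mathbf e$. Then $\dot d=-d+D(t)Wd$, so $d$ remains supported in $S$. As long as $m=\mathbf e^\top d>0$, (22) gives
$$\dot m\ge cm-o(1)\|d\|,\qquad\frac{d}{dt}\|d\|\le-\frac12\|d\|+\rho\beta_1m.$$
The cone $\|d\|\le(1+2\rho\beta_1)m$ is therefore invariant, and inside it $\dot m\ge cm/2$. This contradicts boundedness.

The closed set of points whose forward orbit stays in the ball thus meets each line parallel to $\mathbf e$ at most once. By Fubini's theorem it is null. Its preimages under the flow at integer times are null as well, since the flow maps are bi-Lipschitz. These preimages cover all initial conditions attracted to $z^\mu$. ∎

### The construction of the phantom memories

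**Proposition 2** (Accidental assemblies). *Let $a,\sigma>0$ satisfy $\sigma^2a<4\ell$. Then w.o.p. there are at least $e^k$ $(a,\sigma)$-assemblies that share $o(k)$ neurons with each other and with each memory.*

*Proof.* Put
$$\tau=\frac{\sigma^2a}{4\ell}<1,\qquad K=2\lceil ak/2\rceil,\qquad q=\lceil p^{-\tau}\rceil.$$
Fix $K$ disjoint blocks of $q$ neurons, and let $V$ be their union. Since $p|V|=o(k)$, w.o.p. every memory meets $V$ in $o(k)$ neurons. At fixed accuracy this fails with probability at most $e^{-ck}$. A *transversal* is a set containing one neuron from each block. There are $q^K=e^{\tau akL+o(k)}$ transversals.

**Step 1: second moment.** Fix $0<\sigma'<\sigma$, and put
$$\tau'=\frac{\sigma'^2a}{4\ell},\qquad h=\sigma'a^2,\qquad t=\frac{\sigma'}{2\ell}.$$
Fix also $\tau''\in(\tau',\tau)$ and small $\varepsilon,\delta>0$. For a transversal $A$, let $X_A=(1-p)\langle\mathbf 1_A,C^A\mathbf 1_A\rangle$. If $|A\cap A'|=j=rK$, Lemma 2(1) gives, for $\lambda,\lambda'$ in a fixed bounded interval,
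$$\log\mathbb Ee^{kL(\lambda X_A+\lambda'X_{A'})}=kL\big(\ell a^2(\lambda^2+\lambda'^2+2\lambda\lambda'r^2)+o(1)\big).\tag{23}$$
Define
$$F_A=\frac{e^{kLtX_A}}{\mathbb Ee^{kLtX_A}},\qquad\mathcal E_A=\{|X_A-h|\le\varepsilon\},\qquad Z=\sum_AF_A\mathbb 1_{\mathcal E_A}.$$
By (23), under the law with density $F_A$ the variable $X_A$ converges in probability to $2\ell a^2t=h$. Hence $\mathbb EZ=(1-o(1))q^K$. We claim that
$$\mathbb E\big[F_AF_{A'}\mathbb 1_{\mathcal E_A\cap\mathcal E_{A'}}\big]\le e^{jL\tau''}.\tag{24}$$

Suppose first that $r\ge1/2$. On $\mathcal E_A$ we have $F_A\le e^{KL(\tau'+O(\varepsilon))}$. Chernoff's bound for $X_A+X_{A'}$ gives
$$\mathbb P(\mathcal E_A\cap\mathcal E_{A'})\le e^{-KL(2\tau'/(1+r^2)-O(\varepsilon))}.$$
Since $2r^2/(1+r^2)\le r$, (24) follows for small $\varepsilon$.

Suppose next that $r\le1/2$. The variable $F_A$ is a product of $P$ independent factors of mean one, each a symmetric function of $K$ i.i.d. variables. Thus $\mathbb EF_AF_{A'}=(1+\kappa_j)^P$, where $\kappa_j$ is the covariance of two copies of this function sharing $j$ arguments. We have $\kappa_0=0$. For such covariances, $\kappa_j/j$ is non-negative and weakly increasing in $j$ (Hoeffding, 1948, Theorem 5.1). By (23), $\kappa_{K/2}\to0$ and $P\kappa_{K/2}=KL(\tau'/2+o(1))$. Hence $P\kappa_j\le jL(\tau'+o(1))$, which proves (24).

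The overlap of two uniformly chosen transversals is Binomial$(K,1/q)$. Therefore
$$\mathbb EZ^2\le q^{2K}\big(1+p^{-\tau''}/q\big)^K=q^{2K}e^{o(k)},$$
and Cauchy–Schwarz gives $\mathbb P(Z>0)\ge e^{-o(k)}$.

**Step 2: amplification.** Let $\mathcal R$ be the event that no memory is heavy for $V$ and that (16) holds with $R=a+1$ and error $\varepsilon$. Its complement has probability at most $e^{-ck}$. Hence $\mathcal G=\mathcal R\cap\{Z>0\}$ has probability at least $e^{-o(k)}$.

Group the variables $\xi_i^\mu$ into $K+1$ independent coordinates, one for each block and one for the remaining neurons. The bounded differences inequality (McDiarmid, 1989) implies, for the Hamming distance in these coordinates,
$$\mathbb P(\mathcal G)\,\mathbb P\big(\operatorname{dist}(\cdot,\mathcal G)\ge\varepsilon k\big)\le e^{-\varepsilon^2k^2/(K+1)}.$$
Thus w.o.p. the actual realization belongs to $\mathcal R$ and agrees, outside $\varepsilon k$ coordinates, with a realization in $\mathcal G$. The latter has a transversal $A$ with $X_A\ge h-\varepsilon$.

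Delete from $A$ the neurons in the altered blocks. The two matrices $C$ agree on what remains. By (16), the deletion changes $\langle\mathbf 1_A,C\mathbf 1_A\rangle$ by $O(\sqrt\varepsilon)$ in each realization. Letting $\varepsilon\to0$ and $\sigma'\to\sigma$, we find w.o.p. a transversal with
$$\langle\mathbf 1_A,C\mathbf 1_A\rangle\ge\sigma a^2-o(1).\tag{25}$$

**Step 3: a transversal satisfying (25) is an assembly.** Fix $\varepsilon>0$. Consider all sets $S=A\cup B$, where $A$ is a transversal and $|B|=bk\le k$, and all $v,w$ in a grid of $\mathcal K(S)$. Put $H=H_0+H_1$, where
$$H_0=\frac\sigma k\mathbf 1_A\mathbf 1_A^\top,\qquad H_1=\frac\lambda k\,v\odot w,\qquad\lambda=\pm2\sqrt{\frac{2\ell b+2\varepsilon}{Q(v,w)+\varepsilon}}.$$
For each $b$ there are at most $e^{(\tau a+b)kL+O(k)}$ such tests. Note that $\|H_0\|_F^2=\sigma^2a^2+o(1)=4\ell\tau a+o(1)$. By Lemma 3 and the arithmetic-geometric mean inequality, w.o.p. all these tests satisfy
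$$\operatorname{tr}(HC^S)\le\tfrac12\big(\|H_0\|_F^2+4\ell b+\|H\|_F^2\big)+\varepsilon+o(1).$$

There are boundedly many memories heavy for $S$, and each meets $A$ in $o(k)$ neurons. For $A$ satisfying (25), we therefore have $\operatorname{tr}(H_0C^S)\ge\|H_0\|_F^2-o(1)$. Subtracting this inequality and expanding $\|H\|_F^2$ gives
$$\lambda\langle v,(C^S-H_0)w\rangle\le\frac{\lambda^2}4Q(v,w)+2\ell b+2\varepsilon.$$
With our choice of $\lambda$, this yields
$$|\langle v,(C^S-H_0)w\rangle|\le\sqrt{(2\ell b+2\varepsilon)(Q(v,w)+\varepsilon)}.$$
The heavy memories add at most $b^2+o(1)$. Rounding as in Lemma 4 and letting $\varepsilon\to0$ proves (18).

**Step 4: multiplicity.** Call a set of $K$ neurons *good* if it satisfies (18) and meets every memory in $o(k)$ neurons, with the deterministic errors obtained above. Every fixed set of $Kq$ neurons contains a good set w.o.p. By symmetry and Markov's inequality, w.o.p. at least half of all sets of $Kq$ neurons contain one.

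Put $\eta=L^{-1/2}$, and take a maximal family of good sets with pairwise intersections of size at most $\eta k$. Any set containing a good set meets some member of this family in more than $\eta k$ neurons. For one fixed member, a uniformly chosen set of $Kq$ neurons does so with probability at most
$$2^K(Kq/n)^{\eta k}\le e^{-2k}.$$
The family therefore has at least $e^{2k}/2\ge e^k$ members. ∎

*Proof of Theorem 2.* By Proposition 2 and Lemma 6, it suffices to find a stable current $I$ and a pair $(a,\sigma)$ that satisfy (19) and $\sigma^2a<4\ell$. In case (a), take $I=I_1$ and $a=\sigma=1$.

In case (b), choose $I>\hat I$ so close to $\hat I$ that $\beta=I/\phi(I)$ satisfies $g\beta<\alpha^2\ell$ and that $(\sqrt2-1)I<I^\star$. The function $J\mapsto\phi(J)-J/\beta$ is concave on $[I^\star,\infty)$, positive at $\hat I$ and zero at $I$. Hence $I$ is stable.

The equation $\beta+ga=2\alpha\sqrt{\ell a}$ has two positive roots, and the larger one satisfies $ga_+>\beta$. With $y=\phi(I)$,
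$$y\big(\alpha\sqrt{2\ell a_+}-ga_+\big)=y\Big(\frac{\beta+ga_+}{\sqrt2}-ga_+\Big)<(\sqrt2-1)I<I^\star.$$
Take $a$ slightly smaller than $a_+$, and set $\sigma=(\beta+ga)/(\alpha a)$. Then (19) holds and $\sigma^2a<4\ell$. ∎

### The capacity result

*Proof of Theorem 3.* A phantom memory traps a set of initial conditions of positive measure at a fixed distance from the origin and from all memories. A design is therefore not spurious-free at any load covered by Theorem 2.

(1) If $\ell_{\rm R}>1/4$, Theorem 2(a) gives $\ell_{\rm SF}\le1/4$. Otherwise Proposition 1 gives $\ell_{\rm SF}\le\ell_{\rm R}\le1/4$.

Now let $I_0\ge0$, so that $g\le0$, and let $\ell>0$. For every $a>0$, Proposition 2 provides an assembly $A$ with $\sigma=\sqrt{\ell/a}$. It satisfies
$$E(\mathbf 1_A)\le-\frac\alpha2\sqrt\ell\,a^{3/2}+aG(1)+o(1).$$
By (16), $E$ is bounded below on $\{|x|_1\le2\}$ by a constant independent of $n$. For large $a$, trajectories starting near $\mathbf 1_A$ therefore never enter that set. They converge neither to the origin nor to a memory, so $\ell_{\rm SF}=0$.

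(2) For steep $\phi$ we have $\underline\ell=\overline\ell$. Theorems 1 and 2(b) then give $\ell_{\rm SF}=\overline\ell$, which is the equality in (9). The inequality follows from $\overline\beta x_1\le I_1$.

(3) Combine part 1 with the designs in (10). ∎

## References

Amit, D. J., Gutfreund, H., & Sompolinsky, H. (1985). Spin-glass models of neural networks. *Physical Review A*, 32.

Amit, D. J., Gutfreund, H., & Sompolinsky, H. (1987). Statistical mechanics of neural networks near saturation. *Annals of Physics*, 173.

Betteti, S., Baggio, G., Bullo, F., & Zampieri, S. (2024). Firing rate models as associative memory: Excitatory-inhibitory balance for robust retrieval. arXiv:2411.07388.

Bhamidi, S., Dey, P. S., & Nobel, A. B. (2017). Energy landscape for large average submatrix detection problems in Gaussian random matrices. *Probability Theory and Related Fields*, 168.

Dayan, P., & Abbott, L. F. (2005). *Theoretical Neuroscience*. MIT Press.

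Dembo, A., & Zeitouni, O. (1998). *Large Deviations Techniques and Applications* (2nd ed.). Springer.

Erba, V., Krzakala, F., Pérez Ortiz, R., & Zdeborová, L. (2024). Statistical mechanics of the maximum-average submatrix problem. *Journal of Statistical Mechanics*. arXiv:2303.05237.

Friedman, J., Kahn, J., & Szemerédi, E. (1989). On the second eigenvalue in random regular graphs. *Proceedings of STOC*.

Frieze, A. M. (1990). On the independence number of random graphs. *Discrete Mathematics*, 81.

Gamarnik, D., Jagannath, A., & Sen, S. (2021). The overlap gap property in principal submatrix recovery. *Probability Theory and Related Fields*, 181.

Gardner, E. (1988). The space of interactions in neural network models. *Journal of Physics A*, 21.

Gripon, V., Heusel, J., Löwe, M., & Vermet, F. (2016). A comparative study of sparse associative memories. *Journal of Statistical Physics*, 164.

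Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19.

Hopfield, J. J. (1982). Neural networks and physical systems with emergent collective computational abilities. *PNAS*, 79.

Hopfield, J. J. (1984). Neurons with graded response have collective computational properties like those of two-state neurons. *PNAS*, 81.

Hopfield, J. J., Feinstein, D. I., & Palmer, R. G. (1983). "Unlearning" has a stabilizing effect in collective memories. *Nature*, 304.

Horner, H., & Kühn, R. (1997). Neural networks. arXiv:cond-mat/9705270.

Löwe, M., & Vermet, F. (2026). On associative neural networks for sparse patterns with large capacities. arXiv:2603.26217.

McDiarmid, C. (1989). On the method of bounded differences. *Surveys in Combinatorics*. Cambridge University Press.

McEliece, R. J., Posner, E. C., Rodemich, E. R., & Venkatesh, S. S. (1987). The capacity of the Hopfield associative memory. *IEEE Transactions on Information Theory*, 33.

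Montanari, A. N., Bullo, F., Krotov, D., & Motter, A. E. (2026). Energy-based dynamical models for neurocomputation, learning, and optimization. arXiv:2604.05042.

Newman, C. M. (1988). Memory capacity in neural network models: Rigorous lower bounds. *Neural Networks*, 1.

Roudi, Y., & Treves, A. (2003). Disappearance of spurious states in analog associative memories. *Physical Review E*, 67.

Treves, A. (1991). Are spin-glass effects relevant to understanding realistic auto-associative networks? *Journal of Physics A*, 24.

Tsodyks, M. V., & Feigel'man, M. V. (1988). The enhanced storage capacity in neural networks with low activity level. *Europhysics Letters*, 6.
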